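# A Short Proof of the Approximation Threshold for Bookmark Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a web site be modeled by a rooted directed acyclic graph whose nodes carry access probabilities. The bookmark assignment problem asks for $k$ new edges out of the root that maximize the decrease in the expected distance from the root. Asahiro, Miyano, Murata, and Ono proved that a greedy algorithm has factor $(1-1/e)$, and that no polynomial time algorithm has a better constant factor unless $\mathcal{NP}\subseteq\mathcal{DTIME}(N^{O(\log\log N)})$. This paper gives a short proof of both statements. The greedy algorithm is analyzed directly, without submodularity. The lower bound follows from the known hardness of maximum coverage by a reduction that has no parameter and loses nothing in the factor. It holds under the assumption $\mathcal P\ne\mathcal{NP}$, even for graphs of depth three.

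## 1 Introduction

### 1.1 Motivation and Formulation

A visitor to a web site starts at the home page and follows hyperlinks until the wanted page appears. A link placed on the home page, called a *bookmark*, shortens the way to its target and possibly to the pages behind it. When only a few such links fit on the home page, one has to decide where they should point.

Formally, let $G=(V,E)$ be a directed acyclic graph (DAG) in which every node is reachable from a root $r$. Each node $v$ has an *access probability* $p_v\ge 0$, and these sum to $1$. For $B\subseteq V$, the graph $G\oplus B$ is obtained by adding the edge $(r,b)$ for every $b\in B$. Nothing is added when $b=r$ or $(r,b)\in E$. (The proofs are the same if such useless bookmarks are forbidden.) We write $d_B(v)$ for the distance from $r$ to $v$ in $G\oplus B$, and $d(v)$ for $d_\emptyset(v)$. The *depth* of $G$ is $\max_v d(v)$, and the *gain* of $B$ is

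$$g(B)=\sum_{v\in V}p_v\,\bigl(d(v)-d_B(v)\bigr).$$

**$k$-Bookmark Assignment Problem ($k$-BAP):**
INSTANCE: A rooted DAG $G=(V,E)$ with access probabilities, and an integer $k$ with $1\le k\le |V|$.
GOAL: Choose $k$ nodes of $G$ whose gain is as large as possible.

An algorithm for a maximization problem has *factor* $\rho$ if it always returns a solution whose value is at least $\rho$ times the optimum.

### 1.2 Previous and Our Results

The problem was introduced and shown to be $\mathcal{NP}$-hard by Vargas Martin [12], and it is solvable in polynomial time on trees [9]. Asahiro, Miyano, Murata, and Ono [1] determined its approximation threshold, in two parts.

For the factor $(1-1/e)$, they show that $g$ is submodular by decomposing sums over sets of descendants, and then apply the theorem of Nemhauser, Wolsey, and Fisher [11].

For the matching lower bound, they assume $\mathcal{NP}\not\subseteq\mathcal{DTIME}(N^{O(\log\log N)})$, where $N$ is the input size, and reduce from maximum coverage. Each set receives its own long path, the possible replacements of bookmarks are compared, and the resulting error term is made small by the choice of the path length. Under $\mathcal P\neq\mathcal{NP}$, they state a bound $(1-\delta)$ for a small constant $\delta$, by a second reduction, and leave the gap to $(1-1/e)$ open.

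We prove the following.

**(Approximability)** The greedy algorithm has factor $(1-1/e)$ and runs in $O(k|V||E|)$ time.

**(Inapproximability)** Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm has a constant factor larger than $(1-1/e)$, even on DAGs of depth three.

The first proof uses only the fact that a path contains at most one bookmark, and it cites nothing. The second replaces all the long paths by a single node and gives each element two nodes instead of one. This removes the length parameter, the error term, and the second reduction.

As in [1], the only outside ingredient of the lower bound is the hardness of maximum coverage. The weaker complexity assumption comes from quoting it in Feige's form [7]. The simplification does not depend on this choice: with the form [8] quoted in [1], our reduction gives exactly the $(1-1/e)$ bound of [1].

Our comparisons refer to [1]. We have not been able to consult its journal version [2], and we claim no priority for the weaker assumption.

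### 1.3 Related Work

The recurrence in our greedy analysis is the classical one of Cornuéjols, Fisher, and Nemhauser [5] and of [11], where the inequality of Lemma 1 is derived from monotonicity and submodularity. The observation that a path uses only one shortcut out of its source is also standard. It underlies the connection with $k$-median problems used by Meyerson and Tagiku [10].

Greedy edge addition at one node has been studied for harmonic centrality by Crescenzi et al. [6] and for betweenness by Bergamini et al. [4]. For directed graphs, both papers obtain the factor $(1-1/e)$ through submodularity. Their reductions from maximum coverage lose a constant and give the bounds $1-1/(3e)$ and $1-1/(2e)$, respectively. Our reduction shares with [1, 4] the use of the set–element incidence graph and the idea of trading an element bookmark for a set. Duplicating elements is a familiar device as well. The point here is that two copies make the trade free.

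Shortcuts that may start at any page, called hotlinks, were introduced by Bose et al. [3].

### 1.4 Organization

Section 2 analyzes the greedy algorithm, Section 3 proves the lower bound, and Section 4 concludes.

## 2 Approximation Guarantee of the Greedy Algorithm

The algorithm is the one studied in [1].

> **Algorithm Greedy:** Start with $B=\emptyset$. Repeat $k$ times: add to $B$ a node $b\notin B$ for which $g(B\cup\{b\})$ is largest. Return $B$.

**Theorem 1.** *Greedy has factor $1-(1-1/k)^k\ge 1-1/e$ for $k$-BAP and runs in $O(k|V||E|)$ time.*

*Proof.* Let $A$ be an optimal solution. Consider an iteration that starts with the set $B$ and increases the gain by $\Delta\ge0$. By Lemma 1 below and the greedy choice, $g(A)-g(B)\le k\Delta$. Hence

$$g(A)-g(B)-\Delta\le\Bigl(1-\frac1k\Bigr)\bigl(g(A)-g(B)\bigr).$$

The difference $g(A)-g(B)$ is initially $g(A)$, so after $k$ iterations it is at most $(1-1/k)^k g(A)\le g(A)/e$.

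The algorithm evaluates $g$ at most $k|V|$ times. Since $|V|\le|E|+1$, each evaluation takes $O(|E|)$ steps by breadth-first search. □

**Lemma 1.** *For all $A,B\subseteq V$,*

$$g(A)-g(B)\le\sum_{a\in A\setminus B}\bigl(g(B\cup\{a\})-g(B)\bigr).$$

*Proof.* It suffices to show, for every node $v$, that

$$d_B(v)-d_A(v)\le\sum_{a\in A\setminus B}\bigl(d_B(v)-d_{B\cup\{a\}}(v)\bigr),$$

since we can then multiply by $p_v$ and sum over $v$. Every term on the right is nonnegative.

Let $P$ be a shortest path from $r$ to $v$ in $G\oplus A$. All bookmarks leave $r$, so only the first edge of $P$ can be a bookmark. If $P$ lies in $G\oplus B$, the left side is at most $0$. Otherwise $P$ starts with $(r,a)$ for some $a\in A\setminus B$ and lies in $G\oplus(B\cup\{a\})$. Then the term for $a$ alone is at least the left side. □

## 3 Lower Bound

We reduce from the following problem.

**Unit Cost Maximum Coverage Problem (UCMCP):**
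INSTANCE: Sets $S_1,\dots,S_m$ whose union $X$ has $n\geq1$ elements, and an integer $k$ with $1\le k\le m$.
GOAL: Choose at most $k$ of the sets so that their union is as large as possible.

**Theorem 2 (Feige [7, Theorem 5.3]).** *For every fixed $\varepsilon>0$, UCMCP has no polynomial time algorithm with factor $1-1/e+\varepsilon$ unless $\mathcal P=\mathcal{NP}$.*

**Lemma 2.** *Let $0<\rho\le1$. If $k$-BAP on DAGs of depth three has a polynomial time algorithm with factor $\rho$, then so does UCMCP.*

*Proof.* Take an instance of UCMCP with optimum $\mathit{OPT}$. Build a DAG with a root $r$, a node $s$, a *set node* $\alpha_i$ for each $S_i$, and two *element nodes* $\beta_x,\beta'_x$ for each $x\in X$. Its edges are

$$r\to s,\qquad s\to\alpha_i\quad(1\le i\le m),\qquad \alpha_i\to\beta_x\ \text{ and }\ \alpha_i\to\beta'_x\quad(x\in S_i).$$

The $2n$ element nodes are at distance $3$ from $r$. Give each of them probability $1/(2n)$, give all other nodes probability $0$, and keep the same $k$.

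Bookmarking the set nodes of $k$ optimal sets moves $2\,\mathit{OPT}$ element nodes to distance $2$, for a gain of $\mathit{OPT}/n$. The assumed algorithm therefore returns a set $B$ of $k$ bookmarks with

$$n\,g(B)\ge\rho\,\mathit{OPT}. \tag{1}$$

Let $t$ be the number of element nodes in $B$, and let $c$ be the number of elements covered by the family $F=\{S_i:\alpha_i\in B\}$. An element node in $B$ saves two steps. Any other element node saves one step if $F$ covers its element, and none otherwise. Thus $g(B)\le(2t+2c)/(2n)$, that is,

$$c+t\ge n\,g(B). \tag{2}$$

Now repeat the following $t$ times: if some element is still uncovered, add to $F$ a set containing it. The final family has at most $k$ sets. It covers either all of $X$, which is optimal, or at least $c+t$ elements. By (1) and (2), $c+t\ge\rho\,\mathit{OPT}$. All steps take polynomial time. □

Lemma 2 and Theorem 2 together give the lower bound.

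**Theorem 3.** *For every fixed $\varepsilon>0$, $k$-BAP has no polynomial time algorithm with factor $1-1/e+\varepsilon$ unless $\mathcal P=\mathcal{NP}$, even on DAGs of depth three.* □

Since $\mathcal P=\mathcal{NP}$ implies $\mathcal{NP}\subseteq\mathcal{DTIME}(N^{O(\log\log N)})$, Theorem 3 contains both lower bounds of [1]. We close the section with two remarks that are not needed for the proofs.

First, the depth cannot be lowered. In a DAG of depth two, a bookmark helps only its own target, so it is optimal to bookmark the most probable nodes at distance $2$.

Second, any proof of Theorem 3 must use or reprove the hardness of coverage, at least with weighted elements. Give each pair $(v,j)$ with $0\le j<d(v)$ the weight $p_v$, and let a node $b$ cover the pairs with $j\ge d_{\{b\}}(v)$. A path uses at most one bookmark, so $d_B(v)=\min_{b\in B}d_{\{b\}}(v)$ for nonempty $B$. Hence the weight covered by $B$ is exactly $g(B)$, and $k$-BAP is a special case of weighted maximum coverage.

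## 4 Conclusion

We have given a short proof that $(1-1/e)$ is the best constant factor achievable for $k$-BAP in polynomial time, assuming $\mathcal P\ne\mathcal{NP}$. The algorithmic half rests on the fact that a path uses at most one bookmark. The hardness half rests on the fact that, once each element is split in two, a bookmark on an element node is worth no more than one newly covered element.
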